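\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{The Curse of Kernelization for Support Vector Machines\\ with 0-1 Soft Margin Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel support vector machine with 0-1 soft margin loss ($L_{0/1}$-KSVM) was introduced in order to minimize the number of margin violations directly, without a convex surrogate. We determine how well its objective can be minimized in polynomial time. For $m$ training points and a fixed penalty parameter, the ordinary hinge loss SVM yields a solution within a factor $O(m^{1/3})$ of the optimum. We prove that the exponent $1/3$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for the Gaussian kernel and for every nonconstant continuous radial kernel that is positive definite in all dimensions. Under the randomized exponential time hypothesis, the factor $m^{1/3-\varepsilon}$ is out of reach already for data with $\mathrm{polylog}(m)$ features. On such data the linear model can be approximated within a polylogarithmic factor, so the difficulty is created by the kernel. With $o(\log m)$ features, the Gaussian model admits the factor $m^{o(1)}$.
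\end{abstract}

\section{Introduction}

The support vector machine (SVM) of Cortes and Vapnik [1] balances the norm of a decision function against its failures on the training set. Given data $(\x_1,y_1),\ldots,(\x_m,y_m)\in\R^n\times\{\pm1\}$ and a kernel $k$ with reproducing kernel Hilbert space $H_k$, the most literal form of this balance is
\begin{equation}\label{model}
\min_{f\in H_k}\ F(f):=\frac12\|f\|^2+C\sum_{i=1}^m\ell_{0/1}\big(1-y_if(\x_i)\big),
\qquad
\ell_{0/1}(u)=\begin{cases}1,&u>0,\\0,&u\le0.\end{cases}
\end{equation}
In practice $\ell_{0/1}$ is usually replaced by the hinge loss or by a bounded non-convex loss.

A recent line of work keeps the 0-1 loss. Wang et al.\ [2] developed optimality conditions and an ADMM algorithm for the linear model, called $L_{0/1}$-SVM. Liu et al.\ [3] carried this framework over to the kernel model \eqref{model}, called $L_{0/1}$-KSVM, and the local theory was developed further in [4,5]. These algorithms are designed to find local minimizers. Two concerns raised in [3] are about the global problem. One is the lack of evidence on how closely convex surrogates approximate the 0-1 loss. The other is the extra computational cost of the kernel model, referred to there as the curse of kernelization. Can an efficient method for \eqref{model} guarantee substantially more than the hinge loss does? And is the kernel model intrinsically harder than the linear one?

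Earlier lower bounds fall into two groups. The first concerns particular algorithms. For halfspaces with margin $\gamma$, convex surrogates lose a factor of about $1/\gamma$ in the error rate [6], and this remains true up to logarithmic factors when they are combined with kernels [7]. These results do not cover non-convex methods such as that of [3]. Backurs et al.\ [8] give conditional, nearly quadratic running time bounds for solving the convex kernel SVM to high accuracy.

The second group concerns all efficient algorithms. Diakonikolas et al.\ [9] show that proper learning of margin halfspaces is hard within a factor $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$, and within some power of $1/\gamma$ under the sliding scale conjecture. Bhattacharyya et al.\ [10] show that halfspaces with a constant rate of noise are hard to learn by polynomial thresholds of constant degree. Cryptographic hardness is proved in [11]. In these results the classifier to be matched is linear and lives in a space of high dimension. High dimension is needed for a large gap, since the linear problem can be approximated within $O(n)$ [12].

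In this paper we answer both questions in the worst case. The contributions are as follows.

\noindent(i) For every radial kernel in the sense of Definition \ref{radial}, it is NP-hard under randomized reductions to distinguish $\min F\le m^{2/3+\varepsilon}$ from $\min F\ge m^{1-\varepsilon}$. The hinge loss achieves the ratio $O(m^{1/3})$, so the optimal exponent is exactly $1/3$.

\noindent(ii) Under the randomized exponential time hypothesis, the same lower bound holds with $n=\mathrm{polylog}(m)$ features. In this range, passing from the linear kernel to the Gaussian kernel raises the best ratio from polylogarithmic to polynomial in $m$.

\noindent(iii) For the Gaussian kernel and $n=o(\log m)$, the ratio $m^{o(1)}$ is attainable. Hence the number of features at which the curse sets in is $(\log m)^{\Theta(1)}$.

Section \ref{prelim} fixes the setting. Section \ref{main} states the results and constructs the hard data sets. Section \ref{compare} compares the kernel model with the linear model and with other non-convex SVMs. All proofs are in the appendix.

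\section{Preliminary knowledge}\label{prelim}

We first specify the computational problem, and then describe the kernels and the classical facts to be used. Table \ref{notation} collects some notation.

\begin{table}[htbp]
\centering
\caption{List of notations.}\label{notation}
\begin{tabular}{ll}
\toprule
Notation&Description\\
\midrule
$m$, $n$&number of training points, number of features\\
$\mathbb N_m$&$\{1,\ldots,m\}$\\
$F^*$, $f^*$&optimal value and a global minimizer of \eqref{model}\\
$s$&size of a 3CNF formula (variables plus clauses)\\
$\F$&the field with $q$ elements, $q$ prime\\
\bottomrule
\end{tabular}
\end{table}

\subsection{$L_{0/1}$-KSVM and approximation ratio}

The kernel and the penalty $C>0$ are fixed, and implied constants may depend on them. As in the experiments of [3], the features lie in $[-1,1]$. An algorithm returns the coefficients of a function $f=-\sum_i\alpha_iy_ik(\x_i,\cdot)$. It has \emph{ratio} $\varrho$ if $F(f)\le\varrho F^*$, with probability at least $2/3$ if it is randomized. Note that $F^*\le F(0)=Cm$.

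In statements about running time, we assume that the kernel can be evaluated to any number of digits in polynomial time. Convex subproblems need only be solved approximately, since doubling a function turns margin $1/2$ into margin $1$ and affects only constant factors.

The \emph{randomized exponential time hypothesis} (ETH) [13] implies that no bounded-error randomized algorithm decides 3SAT on $n'$ variables in time $2^{o(n')}$. We use only this consequence.

\subsection{Radial kernels and three classical facts}

\begin{definition}[Radial kernel]\label{radial}
A radial kernel is a function
\begin{equation}\label{mixture}
k(\x,\x')=\int_{[0,\infty)}\exp\big(-\lambda\|\x-\x'\|^2/2\big)\,\rho(d\lambda),
\end{equation}
where $\rho$ is a probability measure that is not concentrated at $0$.
\end{definition}

By Schoenberg's theorem [14], these are exactly the nonconstant continuous functions of the distance that equal $1$ on the diagonal and are positive definite on every $\R^n$. They include the Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels of any bandwidth. The constant feature appended to the data in [3] has no effect on them.

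We use the following facts.
\begin{itemize}
\item[(F1)] [15] If $k=k_1+k_2$ is a sum of kernels, every $f\in H_k$ can be written as $f_1+f_2$ with $\|f_i\|_{H_{k_i}}\le\|f\|$ for $i=1,2$.
\item[(F2)] (Markov's inequality for polynomials) A real polynomial $P$ of degree at most $D$ satisfies $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P|$.
\item[(F3)] (Symmetrization and contraction; see [16, Chapter 26]) If $k(\x,\x)\le1$, $\psi$ is $2$-Lipschitz and the data are independent copies of $(\x,y)$, then
\[
\E\sup_{\|f\|\le B}\Big(\E\,\psi(yf(\x))-\frac1m\sum_{i=1}^m\psi(y_if(\x_i))\Big)\le\frac{4B}{\sqrt m}.
\]
\end{itemize}

\section{Approximability of $L_{0/1}$-KSVM}\label{main}

\subsection{What convex programming achieves}

The upper bounds adapt two known arguments to the objective \eqref{model}: the usual comparison of the hinge loss with the margin loss (see [6,7]), and the use of Helly's theorem in [12].

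\begin{prop}\label{upper}
The following ratios are attainable in polynomial time.

(i) $O(m^{1/3})$ for every kernel with $k(\x,\x)\le1$. More precisely, if $f_H$ solves the hinge loss SVM with penalty $C$, then
\[
\min\{F(0),F(2f_H)\}\le4\big(1+(Cm)^{1/3}\big)F^*.
\]

(ii) $O(n)$ for the linear kernel.

(iii) $\exp\big(O(n\log(2+n^{-1}\log m))\big)$ for the Gaussian kernel. This is $m^{o(1)}$ when $n=o(\log m)$.
\end{prop}
The proof of Proposition \ref{upper} is in \ref{pfupper}.

\subsection{The matching lower bound}

\begin{theorem}\label{hard}
Fix a radial kernel, $C>0$ and $\varepsilon>0$. There are a constant $A_0$ and a randomized algorithm with the following property. Given a 3CNF formula of sufficiently large size $s$ and an integer $1\le\kappa\le s$, it outputs, in time polynomial in $m$, a data set of $m$ points in $[-1,1]^n\times\{\pm1\}$, where
\[
n\le s^{A_0},\qquad s^{\kappa}\le m\le s^{A_0\kappa}.
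\]
With probability at least $9/10$,

(i) if the formula is satisfiable, then $F^*\le m^{2/3+\varepsilon}$;

(ii) if the formula is unsatisfiable, then $F^*\ge m^{1-\varepsilon}$.
\end{theorem}

The bound on $n$ does not depend on $\kappa$, whereas the gap grows exponentially with $\kappa$. This gives hardness in low dimension.

\begin{corollary}[Curse of kernelization]\label{curse}
Fix a radial kernel, $C>0$ and $\varepsilon>0$.

(i) Let $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $m^{1/3-\varepsilon}$ on data with $n\le m^\delta$.

(ii) Assume the randomized ETH. For every $A'\ge1$ there is $A$ such that no algorithm running in time $\exp(O((\log m)^{A'}))$ has ratio $m^{1/3-\varepsilon}$ on data with $n\le(\log m)^A$. The case $A'=1$ is polynomial time.
\end{corollary}
The proofs of Theorem \ref{hard} and Corollary \ref{curse} are in \ref{pfhard}.

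\subsection{Construction of the hard data sets}

\subsubsection{A system of directions}

The formula is first converted into a list of vectors. Below, they serve as directions along which the decision function is differentiated.

\begin{theorem}\label{dirs}
Fix an integer $b\ge2$. From a 3CNF formula of sufficiently large size $s$, one can compute in deterministic polynomial time an integer $S$ with $s^2\le S\le s^{O(1)}$ and rational vectors $\bu_0,\ldots,\bu_N\in\R^{N+1}$ of norm at most $1$, where $N=S^b$, such that the following hold.

(i) If the formula is satisfiable, there is $\w$ with $\|\w\|^2\le S+1$, $\langle\w,\bu_0\rangle=1$ and $\langle\w,\bu_j\rangle\in\{0,1\}$ for all $j\in\mathbb N_N$. The value $1$ occurs for at most $S$ of these $j$.

(ii) If the formula is unsatisfiable, then for every $\w\in\R^{N+1}$ at least $N/S$ indices $j\in\mathbb N_N$ satisfy
\[
|\langle\w,\bu_j\rangle|\ge\frac{|\langle\w,\bu_0\rangle|}{NS}.
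\]
\end{theorem}

This auxiliary theorem is a gap statement for sparse solutions of linear equations. Polynomial gaps were recently obtained for the nearest codeword problem (see [17] and the account in [18]), and an almost polynomial gap for the distortion of real subspaces [19]. We need nearly optimal control of both the number and the size of the nonzero entries, so a full proof is given in \ref{pfdirs}. It builds on the expanders of Kalev and Ta-Shma [20], on expander-based sparse recovery [21,22], and on the ideas of sum-checking [23] and proof composition [24].

\subsubsection{The sampling algorithm}

Fix an integer $c\ge16$ and apply Theorem \ref{dirs} with $b=c^2$. Put
\begin{equation}\label{params}
R=2c\kappa,\qquad \eta=\frac1{NS^{c+5}},\qquad m=N^{3\kappa}=S^{3c^2\kappa}.
\end{equation}
Since $\kappa\le s\le\sqrt S$, we have $R\le S$ for large $s$. Regard $\R^{\kappa(N+1)}$ as $\kappa$ blocks of length $N+1$. Let $\bu_{ij}$ be the vector equal to $\bu_j$ in block $i$ and to zero elsewhere, and let $\bv=\sum_{i=1}^\kappa\bu_{i0}$. The data set consists of $m$ independent outputs of Algorithm \ref{sample}.

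\begin{algorithm}[htbp]
\caption{Sampling one training point}\label{sample}
\begin{algorithmic}
\STATE Draw $l$ uniformly from $\{0,\ldots,R\}$ and set $\z=\mathbf 0$.
\FOR{$l$ steps}
\STATE Draw $i\in\mathbb N_\kappa$, $j\in\mathbb N_N$ and $a\in\{1/S^3,2/S^3,\ldots,1\}$ uniformly and independently.
\STATE Set $\z=\z+a\bu_{ij}$.
\ENDFOR
\STATE Draw $y\in\{\pm1\}$ and $\br\in\{0,1/S\}^{S^2}$ uniformly and independently.
\RETURN $\x=\big(S^{-2}(\z+y\eta\bv),\ \br\big)$ with label $y$.
\end{algorithmic}
\end{algorithm}

The points lie in $[-1,1]^n$ with $n=\kappa(N+1)+S^2$, and $\|\x\|^2\le2$. The two classes are copies of one random walk, shifted slightly in the directions $\pm\bv$. The coordinates $\br$ are needed only for rough kernels such as the Laplace kernel.

\subsubsection{Analysis of the two cases}

In the next two propositions $(\x,y)$ is an output of Algorithm \ref{sample}, and $s$ is sufficiently large.

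\begin{prop}\label{yes}
If the formula is satisfiable, there is $f\in H_k$ with
\[
\|f\|^2=O(m^{2/3+1/c}),\qquad \Pr\{yf(\x)<1\}\le m^{-1/3+1/c}.
\]
\end{prop}

The classifier multiplies $\kappa$ affine functions, one for each block, and errs only if all of them fail. This product is available to the kernel model and not to the linear one.

\begin{prop}\label{no}
If the formula is unsatisfiable, every $f\in H_k$ with $\|f\|\le\sqrt m$ satisfies
\[
\Pr\{yf(\x)<1/2\}\ge m^{-4/c}.
\]
\end{prop}

Here all nonlinear functions must be excluded. If $f$ separates the two labels at a position $\z$, it is steep in the direction $\bv$. Theorem \ref{dirs}(ii), applied to the gradient, shows that it is also steep in many directions $\bu_{ij}$. With noticeable probability, the next step of the walk then multiplies the local size of $f$ by $S^c$. The norm bound does not allow this to happen $R$ times in a row.

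The proofs of Propositions \ref{yes} and \ref{no} are in \ref{pfyes} and \ref{pfno}.

\section{Comparisons}\label{compare}

\subsection{Comparison between the linear and the kernel model}

Table \ref{ratios} combines Proposition \ref{upper} and Corollary \ref{curse}. By Proposition \ref{upper}(ii), the linear problem with $\mathrm{polylog}(m)$ features has no polynomial hardness to pass on to the kernel model. The lower bound in the last column therefore comes from the nonlinearity.

\begin{table}[htbp]
\centering
\caption{Polynomial-time approximation ratios. The lower bound assumes the randomized ETH, with $A$ depending on $\varepsilon$.}\label{ratios}
\begin{tabular}{lcc}
\toprule
Kernel&$n=o(\log m)$&$n=(\log m)^A$\\
\midrule
Linear&$O(\log m)$&$O((\log m)^A)$\\
Gaussian&$m^{o(1)}$&between $m^{1/3-\varepsilon}$ and $O(m^{1/3})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with other nonlinear SVM classifiers}

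Corollary \ref{curse} applies to the ADMM of [3] with polynomially many iterations and restarts. It also applies to any polynomial-time variant that uses random features or low-rank approximation to compute its coefficients.

Smoothing the loss does not change the exponent. Let $\ell$ be bounded and nondecreasing, with $\ell(u)=0$ for $u\le0$ and $\ell(1/2)>0$. The ramp loss and the rescaled hinge loss, used as benchmarks in [3], are of this type. If $F_\ell$ denotes the objective with $\ell$ in place of $\ell_{0/1}$, then
\[
\min\{1/4,\ell(1/2)\}\,F(2f)\le F_\ell(f)\le\max\{1,\sup\ell\}\,F(f).
\]
Thus the ratios of Proposition \ref{upper} and the lower bounds of Corollary \ref{curse} hold for $F_\ell$ as well.

\section{Conclusion}

Under the stated complexity assumptions, the best polynomial-time approximation exponent for $L_{0/1}$-KSVM with a radial kernel is $1/3$, and the hinge loss attains it. Polylogarithmically many features suffice for the lower bound, although the linear model is then well approximable. These are worst-case statements. They are compatible with the good experimental results in [3], and show that a better exponent must rely on properties of the data. We have not determined the least power of $\log m$ needed in Corollary \ref{curse}(ii), nor whether the ETH can there be replaced by $\mathrm P\ne\mathrm{NP}$.

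\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] C. Cortes and V. Vapnik, Support-vector networks, Machine Learning 20 (1995) 273--297.

[2] H. Wang, Y. Shao, S. Zhou, C. Zhang and N. Xiu, Support vector machine classifier via $L_{0/1}$ soft-margin loss, IEEE Transactions on Pattern Analysis and Machine Intelligence (2021), arXiv:1912.07418.

[3] J. Liu, L.-W. Huang, Y.-H. Shao, W.-J. Chen and C.-N. Li, Nonlinear kernel support vector machine with 0-1 soft margin loss, arXiv:2203.00399, 2022.

[4] R. Lin, Y. Yao and Y. Liu, Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss, arXiv:2306.13991, 2023.

[5] P. Zhang, N. Xiu and H. Qi, Local duality for sparse support vector machines, arXiv:2601.20170, 2026.

[6] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, in: ICML, 2012.

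[7] A. Daniely, N. Linial and S. Shalev-Shwartz, The complexity of learning halfspaces using generalized linear methods, in: COLT, 2014, arXiv:1211.0616.

[8] A. Backurs, P. Indyk and L. Schmidt, On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks, arXiv:1704.02958, 2017.

[9] I. Diakonikolas, D. M. Kane and P. Manurangsi, Nearly tight bounds for robust proper learning of halfspaces with a margin, arXiv:1908.11335, 2019.

[10] A. Bhattacharyya, S. Ghoshal and R. Saket, Hardness of learning noisy halfspaces using polynomial thresholds, in: COLT, 2018.

[11] S. Shalev-Shwartz, O. Shamir and K. Sridharan, Learning kernel-based halfspaces with the zero-one loss, arXiv:1005.3681, 2010.

[12] E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoretical Computer Science 209 (1998) 237--260.

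[13] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, Journal of Computer and System Sciences 62 (2001) 367--375.

[14] I. J. Schoenberg, Metric spaces and completely monotone functions, Annals of Mathematics 39 (1938) 811--841.

[15] N. Aronszajn, Theory of reproducing kernels, Transactions of the American Mathematical Society 68 (1950) 337--404.

[16] S. Shalev-Shwartz and S. Ben-David, Understanding Machine Learning, Cambridge University Press, 2014.

[17] OpenAI, technical report, 2026, Chapter 7, Corollary 15, as cited in [18].

[18] S. Gao, Mathematics and efficiency of Song's CVP hardness reduction, arXiv:2610.39211, 2026.

[19] V. Bhattiprolu, Inapproximability of $\ell_1\to\ell_2$ subspace distortion, arXiv:2611.22531, 2026.

[20] I. Kalev and A. Ta-Shma, Unbalanced expanders from multiplicity codes, in: APPROX/RANDOM, 2022.

[21] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, in: Allerton Conference, 2008.

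[22] R. Berinde, P. Indyk and M. Ru\v zi\'c, Practical near-optimal sparse recovery in the $L_1$ norm, in: Allerton Conference, 2008.

[23] C. Lund, L. Fortnow, H. Karloff and N. Nisan, Algebraic methods for interactive proof systems, Journal of the ACM 39 (1992) 859--868.

[24] S. Arora and S. Safra, Probabilistic checking of proofs: a new characterization of NP, Journal of the ACM 45 (1998) 70--122.

}

\appendix
\section{Proofs of all theorems}

\subsection{Proof of Proposition \ref{upper}}\label{pfupper}

(i) Let $H$ be the hinge loss objective. Since $|f^*(\x_i)|\le\|f^*\|\le\sqrt{2F^*}$, each margin violation of $f^*$ has hinge loss at most $1+\sqrt{2F^*}$. A point that violates the margin of $2f_H$ has hinge loss above $1/2$ under $f_H$. Therefore
\[
F(2f_H)\le4H(f_H)\le4H(f^*)\le4\big(1+\sqrt{2F^*}\big)F^*.
\]
This proves the claim if $2F^*\le(Cm)^{2/3}$. Otherwise $F(0)=Cm\le2(Cm)^{1/3}F^*$.

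(ii) Suppose that the feature space has dimension $D$. For the linear kernel of [3], $D=n+1$. Fix a radius $B$ and start with $I=\mathbb N_m$. While the system
\[
\|f\|\le B,\qquad y_if(\x_i)\ge1\quad(i\in I)
\]
is infeasible, remove from $I$ an inclusion-minimal infeasible subset. Such a subset is found by convex programming, and by Helly's theorem it has at most $D+1$ elements. Finally, return the hard margin solution on $I$.

If $\|f^*\|\le B\le2\|f^*\|$, each removed subset contains a margin violation of $f^*$. The result then has objective at most $\max\{4,D+1\}F^*$. Either $f^*=0$, or $(\max_ik(\x_i,\x_i))^{-1/2}\le\|f^*\|\le\sqrt{2Cm}$. So it suffices to try $f=0$ and logarithmically many powers of two for $B$.

(iii) For bandwidth $\sigma$, let $\Pi$ be the orthogonal projection of $H_k$ onto the functions $e^{-\|\x\|^2/(2\sigma^2)}P(\x)$ with $P$ a polynomial of degree at most $J$. With $\lambda=\|\x\|^2/\sigma^2\le n/\sigma^2$, the Taylor expansion of the kernel gives
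\[
\|(I-\Pi)k(\x,\cdot)\|^2=e^{-\lambda}\sum_{j>J}\lambda^j/j!\le2^{-J}e^{\lambda}.
\]
For some $J=O(n+\log m)$ this is at most $1/(8Cm)$. Then $|f^*(\x_i)-\Pi f^*(\x_i)|\le1/2$ for all $i$, so $F(2\Pi f^*)\le4F^*$. Run the removal procedure of (ii) in the range of $\Pi$, whose dimension is $D=\binom{n+J}{n}\le(e(1+J/n))^n$. The hard margin solution in $H_k$ on the remaining points has ratio $O(D)$. If $D>m$, use (i) instead.\epf

\subsection{Proof of Proposition \ref{yes}}\label{pfyes}

Take $\w$ from Theorem \ref{dirs}(i), write $\x^{(i)}$ for block $i$ of $\x$, and define
\[
P(\x)=2\prod_{i=1}^{\kappa}\Big(\frac12+\frac{S^2\langle\w,\x^{(i)}\rangle}{2\eta}\Big)-1 .
\]
Call a step $a\bu_{ij}$ of the walk a \emph{hit} if $\langle\w,\bu_j\rangle=1$. Then $S^2\langle\w,\x^{(i)}\rangle=y\eta+a_i$, where $a_i\ge0$ is the sum of the amplitudes of the hits in block $i$.

If $y=1$, every factor is at least $1$, so $P(\x)\ge1$. If $y=-1$ and some block has no hit, one factor vanishes, so $P(\x)=-1$. Hence $yP(\x)<1$ requires at least $\kappa$ hits among at most $R$ steps. This has probability at most
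\[
(RS/N)^\kappa\le(S^2/N)^\kappa\le m^{-1/3+1/c}.
\]

It remains to place a positive multiple of $P$ in $H_k$. For a polynomial $P=\sum_\beta p_\beta\x^\beta$ put $\|P\|_*^2=\sum_\beta\beta!\,p_\beta^2$. This norm is multiplicative on polynomials in disjoint sets of variables. Each factor above has squared norm at most $1/4+S^4(S+1)/(4\eta^2)\le S^5/\eta^2$, so $\|P\|_*^2\le9(S^5/\eta^2)^\kappa$.

The kernel \eqref{mixture} has the feature map into $L^2(\rho;\ell^2)$ given by
\[
\x\mapsto\Big(e^{-\lambda\|\x\|^2/2}\lambda^{|\beta|/2}\x^\beta/\sqrt{\beta!}\Big)_{\lambda,\beta}.
\]
Choose $I=[\lambda_0,\lambda_1]$ with $0<\lambda_0\le1$ and $\rho(I)>0$, and put $c_0=\rho(I)e^{-\lambda_1}$. The weight vector $c_0^{-1}\mathbf 1_I(\lambda)\lambda^{-|\beta|/2}\sqrt{\beta!}\,p_\beta$ defines the function
\[
f(\x)=P(\x)\cdot c_0^{-1}\int_Ie^{-\lambda\|\x\|^2/2}\rho(d\lambda).
\]
The multiplier of $P$ is at least $1$ when $\|\x\|^2\le2$, so $f$ satisfies every margin constraint that $P$ satisfies. For $S\ge1/\lambda_0$,
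\[
\|f\|^2\le c_0^{-2}\lambda_0^{-\kappa}\|P\|_*^2\le9c_0^{-2}\big(N^2S^{2c+16}\big)^\kappa\le9c_0^{-2}m^{2/3+1/c},
\]
because $m^{1/c}=S^{3c\kappa}$ and $c\ge16$.\epf

\subsection{Proof of Proposition \ref{no}}\label{pfno}

We use repeatedly that $\log m=O(\sqrt S\log S)$.

\medskip\noindent\textbf{Step 1: Removing the rough part.}
Split the integral \eqref{mixture} as $k=k_1+k_2$, where $k_1$ corresponds to $\lambda\le S^2$. Write $f=f_1+f_2$ as in (F1). For independent sample points $\x,\x'$, the coordinates $\br$ alone give
\[
\E\,k_2(\x,\x')^2\le\E\,k_2(\x,\x')\le\Big(\frac{1+e^{-1/2}}2\Big)^{S^2}\le0.81^{S^2}.
\]
The left side is the squared Hilbert--Schmidt norm of the second moment operator of $k_2(\x,\cdot)$. Hence $\E f_2(\x)^2\le m\cdot0.9^{S^2}$, and $\Pr\{|f_2(\x)|>1/4\}\le1/m$ for large $s$. It now suffices to prove
\begin{equation}\label{goal}
\Pr\{yf_1(\x)<1/4\}\ge2m^{-4/c}
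\end{equation}
conditionally on each value of $\br$.

Fix $\br$ and put $g(\z)=f_1(S^{-2}\z,\br)$. Then $|g|\le\sqrt m$. By the reproducing property, the $D$th derivative of $f_1$ in a unit direction has modulus at most
\[
\|f_1\|_{H_{k_1}}\Big((2D-1)!!\int_{\lambda\le S^2}\lambda^D\rho(d\lambda)\Big)^{1/2}\le\sqrt m\,S^D\sqrt{2^DD!}\,.
\]
Take $D=S$. For any $\z$ and $\|\bu\|\le1$, the function $a\mapsto g(\z+a\bu)$ differs on $[0,1]$ from its Taylor polynomial of degree $S-1$ at $0$ by at most
\begin{equation}\label{taylor}
\sqrt m\,S^{-S}\sqrt{2^S/S!}\le1/4 .
\end{equation}

\noindent\textbf{Step 2: Growth in one step.}
Call $\z$ \emph{good} if $g(\z+\eta\bv)\ge1/4$ and $g(\z-\eta\bv)\le-1/4$. Put
\[
\Psi(\z)=\max_{|t|\le\eta}|g(\z+t\bv)|.
\]
We claim that, if $\z$ is good, a random step $a\bu_{ij}$ satisfies
\begin{equation}\label{growth}
\Pr\big\{\Psi(\z+a\bu_{ij})\ge S^c\,\Psi(\z)\big\}\ge S^{-5}.
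\end{equation}

The function $g$ has a zero on the segment $\{\z+t\bv:|t|\le\eta\}$. By the mean value theorem, some point $\z^*$ of this segment satisfies $|\langle\nabla g(\z^*),\bv\rangle|\ge\Psi(\z)/(2\eta)$. Thus some block $i$ has $|\langle\nabla g(\z^*),\bu_{i0}\rangle|\ge\Psi(\z)/(2\eta\kappa)$. Apply Theorem \ref{dirs}(ii) to block $i$ of the gradient. For at least $N/S$ indices $j$,
\[
|\langle\nabla g(\z^*),\bu_{ij}\rangle|\ge\frac{\Psi(\z)}{2\eta\kappa NS}=\frac{S^{c+4}}{2\kappa}\Psi(\z).
\]

Fix such a $j$, and let $P$ be the Taylor polynomial of $a\mapsto g(\z^*+a\bu_{ij})$ from Step 1. We pass from its derivative to its values; a related use of derivative bounds for polynomials appears in [7]. Every point of $[0,1]$ is within $S^{-3}$ of the grid of amplitudes. By (F2) and $S\ge4$, the maximum of $|P|$ on $[0,1]$ is at most twice its maximum on the grid. Using (F2) again, some amplitude $a$ satisfies
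\[
|P(a)|\ge\frac{|P'(0)|}{4S^2}\ge\frac{S^{c+2}}{8\kappa}\Psi(\z)\ge2S^c\Psi(\z).
\]
By \eqref{taylor} and $\Psi(\z)\ge1/4$, we obtain $|g(\z^*+a\bu_{ij})|\ge S^c\Psi(\z)$. This point lies on the segment that defines $\Psi(\z+a\bu_{ij})$. So at least $N/S$ of the $\kappa NS^3$ possible steps succeed, which proves \eqref{growth}.

\medskip\noindent\textbf{Step 3: Iteration.}
Let $\z_l$ be the walk after $l$ steps, and define
\[
e_l=\Pr\{\z_l\text{ is not good}\},\qquad
p_l=\Pr\{\z_l\text{ is good and }\Psi(\z_l)\ge S^{cl}/4\}.
\]
Then $p_0=1-e_0$, and \eqref{growth} gives $p_{l+1}\ge S^{-5}p_l-e_{l+1}$. Moreover $p_R=0$, since $S^{cR}/4=m^{2/3}/4>\sqrt m$. It follows that $\sum_{l=0}^Re_l\ge S^{-5R}$.

At a position that is not good, at least one of the two labels has margin below $1/4$. Therefore
\[
\Pr\{yf_1(\x)<1/4\}\ge\frac{S^{-10c\kappa}}{2(R+1)}\ge2S^{-12c\kappa}=2m^{-4/c},
\]
which is \eqref{goal}.\epf

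\subsection{Proofs of Theorem \ref{hard} and Corollary \ref{curse}}\label{pfhard}

\textbf{Proof of Theorem \ref{hard}.}
Choose $c\ge\max\{16,11/\varepsilon\}$. The bounds on $n$, $m$ and the running time follow from \eqref{params} and $s^2\le S\le s^{O(1)}$.

If the formula is satisfiable, the function of Proposition \ref{yes} has $\E F(f)=O(m^{2/3+1/c})$. For large $s$, it follows that $F^*\le m^{2/3+\varepsilon}$ with probability at least $9/10$.

Suppose that the formula is unsatisfiable. Let $B=m^{1/2-5/c}$ and $\psi(t)=\min\{1,\max\{0,2-2t\}\}$, so that $\mathbf 1\{t<1/2\}\le\psi(t)\le\mathbf 1\{t<1\}$. The supremum in (F3) is nonnegative, as $f=0$ shows. Hence it is at most $40m^{-5/c}$ with probability at least $9/10$. On this event, Proposition \ref{no} shows that every $f$ with $\|f\|\le B$ has at least
\[
m\big(m^{-4/c}-40m^{-5/c}\big)\ge m^{1-4/c}/2
\]
margin violations. Every other $f$ has $F(f)\ge B^2/2=m^{1-10/c}/2$. Thus $F^*\ge m^{1-\varepsilon}$ for large $s$.\epf

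\noindent\textbf{Proof of Corollary \ref{curse}.}
Apply Theorem \ref{hard} with $\varepsilon/3$, and run an algorithm of ratio $m^{1/3-\varepsilon}$ on the data. Evaluate its output $f$ on the data to accuracy $1/10$ and count the computed margins below $3/4$. Together with $\|f\|^2$, this gives a number between $F(2f)/4$ and $F(f)+1$.

For a satisfiable formula this number is at most $m^{1-2\varepsilon/3}+1$ with probability at least $3/5$. For an unsatisfiable formula it is at least $m^{1-\varepsilon/3}/4$ with probability at least $9/10$. So the procedure decides 3SAT with bounded error.

For (i), take a constant $\kappa\ge A_0/\delta$. Then $m$ is polynomial in $s$ and $n\le m^\delta$.

For (ii), take $\kappa=\lceil s^{1/(4A')}\rceil$. Then $\log m\ge\kappa$, so $n\le(\log m)^{4A'A_0}$. The total running time is $\exp(O(s^{1/4}(\log s)^{A'}))$. A formula with $n'$ variables and no repeated clause has $s=O(n'^3)$, so this time is $2^{o(n')}$.\epf

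\subsection{Proof of Theorem \ref{dirs}}\label{pfdirs}

The notation of this subsection is independent of \ref{pfupper}--\ref{pfhard}. Put $a=7b-4$ and $p=(a+4)/(a+5)$.

A \emph{measure} on a finite set is any real function on it; negative values are allowed. Its \emph{mass} is the sum of its entries. It is \emph{$K$-sparse} if it has at most $K$ nonzero entries. The image of $\mu$ under a map $\pi$ is $(\pi\mu)(y)=\sum_{\pi(x)=y}\mu(x)$. For $0<\theta\le\infty$ put
\[
\Phi_\theta(\mu)=\sum_x\min\{|\mu(x)|^p,\theta\},\qquad\Phi=\Phi_\infty .
\]
These functionals are subadditive, and $\Phi_\theta(\pi\mu)\le\Phi_\theta(\mu)$. Let $\tail_K(\mu)$ be the value of $\Phi$ after deleting the $K$ entries of largest modulus.

\subsubsection{Two lemmas on sparse measures}

Identify $\F^d$ with the polynomials of degree less than $d$. For an order $r\ge2$ and $t\in\F$, let
\[
J_tf=\big(f(t),f'(t),\ldots,f^{(r-1)}(t)\big)\in\F^r .
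\]
The first half of the next proof follows [20], and the second half follows [21].

\begin{lemma}\label{jets}
Let $0<\delta<1$ and $T\subseteq\F$ with $|T|\ge4rd(Krd)^{1/(r-1)}/\delta$. For every $K$-sparse measure $\nu$ on $\F^d$ and every $\theta$, some $t\in T$ satisfies $\Phi_\theta(J_t\nu)\ge(1-\delta)\Phi_\theta(\nu)$.
\end{lemma}

\pf Let $\Delta=\lfloor(Krd)^{1/(r-1)}\rfloor+1$. Then $rd\Delta\le\delta|T|/2$, and in particular $d,\Delta<q$.

Let $E\subseteq\F^d$ with $1\le|E|\le K$. There is a nonzero polynomial $P(z_0,\ldots,z_{r-1})$, of degree less than $\Delta$ in each variable, such that $P(f,f',\ldots,f^{(r-1)})\equiv0$ for all $f\in E$. Indeed, this imposes at most $Krd\Delta<\Delta^r$ linear conditions on its coefficients. Choose $P$ of least total degree, and let $z_j$ be the last variable occurring in it. Since $\partial_jP\ne0$, minimality gives $f\in E$ for which $G=(\partial_jP)(f,f',\ldots)$ is a nonzero polynomial. Its degree is less than $rd\Delta$.

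Suppose $J_tf=J_tg$ for some $g\in E\setminus\{f\}$. Then $e=g-f$ has a zero of some order $o\ge r$ at $t$. As $d<q$, the derivative $e^{(i)}$ has order exactly $o-i$ for $i\le j$. Expanding $P$ gives
\[
0=P(g,g',\ldots)-P(f,f',\ldots)\equiv G\,e^{(j)}\pmod{(Z-t)^{o-j+1}},
\]
so $G(t)=0$. Thus $f$ collides with another element of $E$ for at most $\delta|T|/2$ values of $t$. Removing $f$ and using induction, the average of $|J_t(E)|$ over $t\in T$ is at least $(1-\delta/2)|E|$.

List the support of $\nu$ as $f_1,f_2,\ldots$ in order of decreasing modulus, and put $\psi_i=\min\{|\nu(f_i)|^p,\theta\}$. Call $i$ \emph{repeated} for $t$ if $J_tf_i=J_tf_{i'}$ for some $i'<i$. By subadditivity,
\[
\Phi_\theta(J_t\nu)\ge\sum_i\psi_i-2\sum_{i\text{ repeated}}\psi_i .
\]
On average over $t$, at most $\delta i/2$ of the first $i$ indices are repeated. Since $\psi_i$ is nonincreasing, summation by parts bounds the average of the last sum by $(\delta/2)\sum_i\psi_i$.\epf

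\begin{lemma}\label{graph}
Let $\mu$ be a measure on $Z\times Y$ with marginal $\mu'$ on $Z$. There is a map $g:Z\to Y$ with
\[
\Phi\big(\mu-(\id,g)\mu'\big)\le\frac{2}{1-p}\big(\Phi(\mu)-\Phi(\mu')\big).
\]
\end{lemma}

\pf Fix $z$, list the entries of $\mu(z,\cdot)$ as $y_1,y_2,\ldots$ with $|y_1|$ largest, and let $g(z)$ be the position of $y_1$. Put $\Sigma=\sum_{j>1}|y_j|^p$. The contribution of $z$ to the left side is at most $2\Sigma$. If $y_1\neq0$, concavity gives
\[
|\mu'(z)|^p\le|y_1|^p+p|y_1|^{p-1}\sum_{j>1}|y_j|\le|y_1|^p+p\Sigma .
\]
So $z$ contributes at least $(1-p)\Sigma$ to $\Phi(\mu)-\Phi(\mu')$.\epf

\subsubsection{A lemma on reducing the width}

\begin{definition}[Network]
A network $\mathcal G$ is a directed multigraph in which each vertex $v$ carries a space $\F^{d_v}$, and each edge $e:v\to u$ carries a linear map $\pi_e:\F^{d_v}\to\F^{d_u}$. Some vertices are marked as terminals. The width is $\max_vd_v$, and the size $|\mathcal G|$ is the number of vertices and edges.

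An assignment is a choice of points $x_v\in\F^{d_v}$ with $\pi_ex_v=x_u$ on all edges. A $(K,\xi)$-labeling is a choice of $K$-sparse measures $\nu_v$ on $\F^{d_v}$ with $\Phi(\pi_e\nu_v-\nu_u)\le\xi$ on all edges.
\end{definition}

\begin{lemma}\label{width}
Let $d$ be sufficiently large in terms of $p$. Let $r=\lceil d^{1/10}\rceil$, and let $T\subseteq\F$ satisfy $|T|\ge d^3K^{1/(r-1)}$. Let $\mathcal G$ have width at most $d$ and terminals of dimension at most $r$. In time polynomial in $|\mathcal G|$ and $q$, one can construct a network $\mathcal G'$ with the same terminals, width at most $d^{9/10}$ and size at most $|T|^6|\mathcal G|$, such that:

(i) every assignment of $\mathcal G$ yields an assignment of $\mathcal G'$ with the same terminal values;

(ii) for $\xi>0$, every $(K,\xi)$-labeling of $\mathcal G'$ yields a $(2K,d^2\xi)$-labeling of $\mathcal G$ with the same terminal measures.
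\end{lemma}

\pf Put $\Lambda=270d/(1-p)$ and $\delta=1/(10\Lambda)$. For large $d$ we have $r^8\le d^{9/10}$. Also, Lemma \ref{jets} applies with sparsity $5K$ and this $\delta$ in all dimensions up to $d$, since it requires only $O(d^{2.1}K^{1/(r-1)})$ points.

\medskip\noindent\textbf{Construction.}
Replace each vertex $v$ by a gadget. Every vertex of the gadget is named by a linear function $U$ of $x\in\F^{d_v}$ and carries the target space of $U$. Every edge $U\to U'$ carries a linear map $\pi$ with $\pi U=U'$.

Pad $x$ with zeros and arrange it as an $r^3\times r^7$ matrix $X$. Let $Y_t(x)\in\F^{r^8}$ be obtained by applying $J_t$ to each column. Put $\mathcal H=\{J_{t'}Y_t:t,t'\in T\}$. Let $\mathcal B$ consist of $\mathcal H$, the maps $J_t$ and $J_t\pi_e$ for $t\in T$ and edges $e$ leaving $v$, and the identity if $v$ is a terminal. The vertex of the identity then becomes the terminal. The gadget has three parts.

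(a) The vertices $Y_t$ and $B\in\mathcal B$, with edges $Y_t\to J_{t'}Y_t$ carrying $J_{t'}$.

(b) For $B\in\mathcal B$ and $0\le i\le d_v$, write $B_i(x)=B(x_1,\ldots,x_i,0,\ldots,0)$. For each $h\in\mathcal H$ add the vertices
\[
(h,x_i),\qquad(h,B_i),\qquad(h,B_{i-1},x_i),
\]
called \emph{probes} of $h$. The probe $(h,x_i)$ is shared by all $B$. Each probe has a projection edge to $h$, and $(h,B_{d_v})$ has a projection edge to $B$. For each $h$ and $B$ there are also $3d_v+1$ \emph{chain edges}. One is $h\to(h,B_0)$, carrying $z\mapsto(z,0)$. The others go from $(h,B_{i-1},x_i)$ to $(h,x_i)$ and $(h,B_{i-1})$ by projection, and to $(h,B_i)$ by $(z,y,\alpha)\mapsto(z,y+\alpha Be_i)$, where $e_i$ is the $i$th unit vector.

(c) A probe $U$ has at most $3r$ outputs. Each is a sum of $r^3$ linear forms, one in each row of $X$. Collect the coefficient vectors of all these forms as the columns of a matrix $\Gamma_U$. Then $U$ is a linear function of $Q_U(x)=X\Gamma_U$, which has at most $3r^7$ entries. List these entries column by column. The associated polynomial is $\sum_jZ^{r^3(j-1)}f_j(Z)$, where each $f_j$ is a linear combination of the columns of $X$. By the Leibniz rule, $J_tQ_U$ is a linear function of $Y_t$. For all $t\in T$, add the vertices and edges
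\[
U\longleftarrow Q_U\overset{J_t}{\longrightarrow}J_tQ_U\longleftarrow Y_t .
\]

Finally, for each edge $e:v\to u$ of $\mathcal G$ and each $t\in T$, join the vertex $J_t\pi_e$ of the gadget of $v$ to the vertex $J_t$ of the gadget of $u$ by an identity edge.

The width is at most $r^8$. A gadget has $O(d|T|^2|\mathcal B|)$ probes, and the sizes of the sets $\mathcal B$ add up to $O(|T|^2|\mathcal G|)$. The total size is therefore $O(d|T|^5|\mathcal G|)\le|T|^6|\mathcal G|$. Giving each vertex $U$ the value $U(x_v)$ proves (i). We prove (ii) in three steps.

\medskip\noindent\textbf{Step 1: Approximate decoding.}
Let $(\nu_U)$ be a $(3K,\xi)$-labeling of one gadget, and put $\Phi^*=\max_{h\in\mathcal H}\Phi(\nu_h)$. We find a $3K$-sparse measure $\omega$ on $\F^{d_v}$ with
\begin{equation}\label{approx}
\max_{B\in\mathcal B}\Phi(\nu_B-B\omega)\le\Phi^*/10+\Lambda\xi .
\end{equation}

Let $U$ be a probe. Apply Lemma \ref{jets} to $\nu_{Q_U}$, which selects some $t$, and then to $\nu_{Y_t}$. The edges in (a) and (c) give
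\[
\Phi(\nu_U)\le\Phi(\nu_{Q_U})+\xi,\quad
(1-\delta)\Phi(\nu_{Q_U})\le\Phi(\nu_{Y_t})+2\xi,\quad
(1-\delta)\Phi(\nu_{Y_t})\le\Phi^*+\xi .
\]
Hence $\Phi(\nu_U)\le(1+3\delta)\Phi^*+6\xi$.

Now fix $h$ attaining $\Phi^*$. For a probe $U$ of $h$, the first marginal $\mu'$ of $\nu_U$ satisfies $\Phi(\mu'-\nu_h)\le\xi$, so $\Phi(\mu')\ge\Phi^*-\xi$. Lemma \ref{graph} gives a map $g_U$ with
\[
\Phi\big(\nu_U-(\id,g_U)\nu_h\big)\le\frac{2(3\delta\Phi^*+7\xi)}{1-p}+\xi\le\zeta:=\frac{15(\delta\Phi^*+\xi)}{1-p}.
\]

Give each $z\in\F^r$ the weight $|\nu_h(z)|^p$. For any maps $g,g'$, the quantity $\Phi((\id,g)\nu_h-(\id,g')\nu_h)$ is twice the weight of $\{g\ne g'\}$. Consequently, the points $(z,g_U(z))$ satisfy the equation of a given chain edge for all $z$ outside a set of weight at most $(2\zeta+\xi)/2\le2\zeta$.

Define $x(z)\in\F^{d_v}$ by $x(z)_i=g_{(h,x_i)}(z)$, and let $\omega$ be the image of $\nu_h$ under $z\mapsto x(z)$. If $z$ satisfies all chain equations for $B$, induction on $i$ gives $g_{(h,B_i)}(z)=B_i(x(z))$. The edge $(h,B_{d_v})\to B$ then yields
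\[
\Phi(\nu_B-B\omega)\le\xi+\zeta+2(3d+1)\cdot2\zeta\le18d\zeta=\Lambda(\delta\Phi^*+\xi).
\]
This is \eqref{approx}.

\medskip\noindent\textbf{Step 2: Removing the relative error.}
We decode the residual and prune, as in [22]. Let $(\nu_U)$ be a $(K,\xi)$-labeling of the gadget, and put $\mathrm{err}(\omega)=\max_{B\in\mathcal B}\Phi(\nu_B-B\omega)$.

For a $2K$-sparse $\omega$, the measures $\nu_U-U\omega$ form a $(3K,\xi)$-labeling. Since $\mathcal H\subseteq\mathcal B$, Step 1 gives a $3K$-sparse correction of $\omega$. The corrected measure $\omega'$ is $5K$-sparse and satisfies
\[
\mathrm{err}(\omega')\le e':=\mathrm{err}(\omega)/10+\Lambda\xi .
\]
Let $\theta$ be the $p$th power of the $2K$th largest modulus in $\omega'$. If $\theta>0$, Lemma \ref{jets} gives $t$ with
\[
\tfrac12\big(2K\theta+\tail_{2K}(\omega')\big)=\tfrac12\Phi_\theta(\omega')\le\Phi_\theta(J_t\omega')\le\Phi_\theta(\nu_{J_t})+e'\le K\theta+e'.
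\]
Thus $\tail_{2K}(\omega')\le2e'$, which is also true if $\theta=0$. Keeping the $2K$ largest entries of $\omega'$ gives error at most $3e'$.

The infimum $e_*$ of the error over $2K$-sparse measures therefore satisfies $e_*\le0.3e_*+3\Lambda\xi$. Hence some $2K$-sparse $\omega_v$ has $\mathrm{err}(\omega_v)\le5\Lambda\xi$.

\medskip\noindent\textbf{Step 3: The original edges.}
For $e:v\to u$, the identity edges give $\Phi(J_t(\pi_e\omega_v-\omega_u))\le11\Lambda\xi$ for all $t\in T$. The measure $\pi_e\omega_v-\omega_u$ is $4K$-sparse, so Lemma \ref{jets} gives $\Phi(\pi_e\omega_v-\omega_u)\le22\Lambda\xi$. At each terminal, replace $\omega_v$ by the given measure $\nu_{\id}$. The error on every edge is then at most $32\Lambda\xi\le d^2\xi$.\epf

\subsubsection{A network of constant width}

From now on, $q$ is a prime between $s^{1000}$ and $2s^{1000}$.

\begin{lemma}\label{base}
There is an integer $W=W(a)$ with the following property. From a formula of sufficiently large size $s$, one can construct in polynomial time a network of width at most $W$ and size at most $q$, with a set of forbidden points at each terminal, such that:

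(i) if the formula is satisfiable, some assignment avoids the forbidden points;

(ii) if it is unsatisfiable, and measures $\mu_v$ of common mass $M$ vanish on the forbidden points and satisfy $\pi_e\mu_v=\mu_u$ on all edges, then $\tail_{q^a}(\mu_v)\ge|M|^p/q$ for some $v$.
\end{lemma}

\pf Let $r_*=8(a+1)+1$. Choose a set $T_*$ of size $O(s^2q^{1/8})$ for which Lemma \ref{jets} applies on $\F^s$ with order $r_*$, sparsity $q^{a+1}$ and $\delta=1/2$. The initial network has a root $\F^s$. For each clause $i$ and each $t\in T_*$, it has a terminal joined to the root by the map $x\mapsto(x|_i,J_tx)$, where $x|_i$ lists the three variables of the clause. A point of this terminal is forbidden unless its first part is a 0-1 triple that satisfies the clause.

Apply Lemma \ref{width} repeatedly, with $d_0=s$ and $d_{j+1}=\lfloor d_j^{9/10}\rfloor$, until $d_L\le W$. Then $L=O(\log\log s)$ and $\prod_jd_j\le s^{10}$. In step $j$, where $0\le j<L$, use
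\[
K_j=2^{L-j-1}q^a\le q^{a+1}/2,\qquad r_j=\lceil d_j^{1/10}\rceil,\qquad|T_j|=\big\lceil d_j^3q^{(a+1)/(r_j-1)}\big\rceil .
\]
Since $d_{L-1-i}>W^{(10/9)^i}$, a large constant $W$ ensures that
\[
\sum_{j<L}\frac{a+1}{r_j-1}\le\frac1{24}.
\]
It also ensures that each $d_j$ with $j<L$ is large enough for Lemma \ref{width}, and that $r_j\ge r_*+3$. Each $|T_j|$ is at most $d_j^4q^{(a+1)/(r_j-1)}\le q$. The final size is at most $O(s^3q^{1/8})\cdot s^{240}q^{1/4}\le q$. Part (i) follows from Lemma \ref{width}(i).

For (ii), let $\tau>\max_v\tail_{q^a}(\mu_v)$. Keeping the $q^a$ largest entries of each measure gives a $(q^a,2\tau)$-labeling. By Lemma \ref{width}(ii), the initial network has a $(q^{a+1},\xi)$-labeling with $\xi=2s^{20}\tau$ and with the same truncated terminal measures.

Let $\omega$ be its root measure. Let $\omega_i$ be the restriction of $\omega$ to those $x$ for which $x|_i$ is not a satisfying 0-1 triple. The terminal measures vanish on forbidden points, so $\Phi(J_t\omega_i)\le\xi$ for all $t\in T_*$. Lemma \ref{jets} gives $\Phi(\omega_i)\le2\xi$. Every $x$ fails some clause, so $\Phi(\omega)\le2s\xi$. At any terminal $v$,
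\[
|M|^p\le\Phi(\mu_v)\le\tau+\xi+2s\xi\le q\tau .
\]
Let $\tau$ decrease to the maximal tail.\epf

\subsubsection{Completion of the proof}

Put $Q=q^W$, $r=aW$ and $K=Q^{a-3}$. Since $(a-3)W<r-1$, Lemma \ref{jets} applies for large $s$ with $T=\F$, order $r$, sparsity $K$ and $\delta=1/2$, in all dimensions up to $r+W$.

We define a homogeneous system of real linear equations on a tree of depth $W$. Each node carries an unknown measure on $\F^r$. At the root, this is a point mass at $0$ whose mass is an unknown $x_0$. A node of depth less than $W$, with measure $\nu$, also carries an unknown measure $\mu_v$ on $\F^r\times\F^{d_v}$ for each vertex $v$ of the network of Lemma \ref{base}. For every $z\in\F^r$, the family $(\mu_v(z,\cdot))_v$ must satisfy the linear conditions of Lemma \ref{base}(ii) with mass $\nu(z)$. The node has one child for each $v$ and each $t\in\F$, and the measure of that child must equal $J_t\mu_v$.

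There are at most $\sum_{i\le2W}q^i\le2Q^2$ measures, each with at most $Q^{a+1}$ entries. Put
\[
S=Q^7,\qquad N=Q^{a+4}=S^b .
\]
List all entries as $x_1,\ldots,x_N$, padding with unknowns that are set to zero. Let $V\subseteq\R^{N+1}$ be the solution space, and let $\bu_j$ be the orthogonal projection of the $j$th unit vector onto $V$. These vectors are rational, have norm at most $1$, and are computable in polynomial time. For any $\w$, the vector $(\langle\w,\bu_j\rangle)_{j=0}^N$ is the projection of $\w$ onto $V$. So it suffices to verify the theorem for vectors in $V$.

\medskip\noindent\textbf{Case (i): The formula is satisfiable.}
Take $x_0=1$ and use the assignment of Lemma \ref{base}(i) at every node. Every measure is then a unit point mass. Thus $x_1,\ldots,x_N\in\{0,1\}$, with at most $2Q^2\le S$ ones.

\medskip\noindent\textbf{Case (ii): The formula is unsatisfiable.}
The claim is trivial for $x_0=0$, so normalize $x_0=1$. Suppose that every measure has $\tail_K\le Q^{-3}$. Put $\theta_j=q^{-aj}$ and $\beta_j=(4q^2)^{-j}$, and note that $\beta_W>2Q^{-3}$.

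We show that for each $j\le W$ some node of depth $j$ has $\Phi_{\theta_j}(\nu)\ge\beta_j$. This holds at the root. Suppose that it holds at a node of depth $j<W$. Every measure $\mu$ satisfies
\[
\Phi_{\theta_{j+1}}(\mu)\ge\min\{\theta_j,\tail_{q^a}(\mu)\}.
\]
Indeed, either $q^a$ entries reach the cap $\theta_{j+1}$, or no entry of the tail does. Apply Lemma \ref{base}(ii) for each $z$ and sum:
\[
\sum_v\Phi_{\theta_{j+1}}(\mu_v)\ge\sum_z\min\{\theta_j,|\nu(z)|^p/q\}\ge\beta_j/q .
\]
So some $v$ has $\Phi_{\theta_{j+1}}(\mu_v)\ge4\beta_{j+1}$. Apply Lemma \ref{jets} to the $K$ largest entries of $\mu_v$. Some child satisfies
\[
\Phi_{\theta_{j+1}}(J_t\mu_v)\ge\tfrac12\big(4\beta_{j+1}-Q^{-3}\big)-Q^{-3}\ge\beta_{j+1},
\]
which completes the induction. At depth $W$ we obtain $\beta_W\le K\theta_W+Q^{-3}=2Q^{-3}$, a contradiction.

Hence some measure has $\tail_K>Q^{-3}$. It has at most $Q^{a+1}$ entries, so each of its $K$ largest entries satisfies $|x_j|^p>Q^{-(a+4)}$. By the choice of $p$, at least $K=N/S$ coordinates satisfy
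\[
|x_j|>Q^{-(a+5)}\ge\frac1{NS}.
\]
This proves Theorem \ref{dirs}.\epf

\end{document}
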